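\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage[linkcolor=blue,citecolor=blue,colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks

\def\p{\partial}
\def\e{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\rd}{\,{\rm d}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}

\subjclass[2020]{93B05, 35B27, 35L53, 31A05}
\keywords{hyperbolic systems, exact control, homogenization, obstacle problem}

\title[Exact control, homogenization and dead time]{Exact control and homogenization of coupled waves in one dimension: a dead time in the limit}
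\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider $n$ coupled wave equations on an interval, with $\e$-periodic coefficients of bounded variation and one boundary control, under the Kalman condition and a non-resonance condition. The control must bring the whole state to rest, including the frequencies of order $1/\e$, and no interior feedback is allowed. For initial data in the span of the first $D/\e$ modes, $D<1$, we find the critical time $T_D$: the cost is bounded as $\e\to0$ above it and is at least exponentially large below it. For $T>T_D$ and convergent data, the controls of minimal norm converge strongly. Their limit is the minimal control of the homogenized system on an interval $(\sigma,T-\sigma)$. Both $T_D$ and $\sigma$ are given by an obstacle problem for the Lyapunov exponent of the medium. Unless the impedance is constant, $T_D$ exceeds the homogenized control time and $\sigma$ is positive, of order $T^{-3}$, so that exact control and homogenization do not commute. Finally, for unit density and a non-degenerate cell, no nonzero datum independent of $\e$ has polynomially bounded exact controls.
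\end{abstract}

\maketitle

\section{Introduction}

Suppose that a vibrating medium with a periodic structure of size $\e$ is brought to rest by the cheapest boundary control. Does this control converge, as $\e\to0$, to the cheapest control of the homogenized medium? The question goes back to Lions \cite{Lions}. Avellaneda, Bardos and Rauch \cite{ABR} showed that the cost need not be uniformly bounded on the energy space, and the positive results that followed modify the problem. Castro \cite{Castro} controls only a projection of the state, on frequencies below or well above $1/\e$. Pedregal and Periago \cite{PP} add an interior feedback. Jena and Sufian \cite{JS} take up both approaches for coupled systems. With boundary controls alone, the middle range of frequencies is left uncontrolled in these works.

In this article we return to the original problem, in one dimension. Only the initial data are filtered, and every mode must vanish at the final time. We determine the critical time above which this is possible at bounded cost, and we identify the limit of the controls. In general the limit is not the expected one. Although the middle frequencies are absent from the data, the obligation to leave them at rest makes the limit control start late and stop early.

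\subsection{Problem}
Let $A\in M_{n\times n}(\R)$ and $b\in\R^n$. Let $\rho$ and $a$ be $1$-periodic functions, of bounded variation on a period and bounded below by a positive constant. Put $\rho^\e(x)=\rho(x/\e)$ and $a^\e(x)=a(x/\e)$, and consider
\begin{equation}\label{sys}
\begin{dcases}
\rho^\e(\p_{tt}u+Au)-\p_x(a^\e\p_xu)=0, & (t,x)\in(0,T)\times(0,1),\\
u(t,0)=0,\quad u(t,1)=bf(t), & t\in(0,T),\\
u(0,x)=u^0(x),\quad \p_tu(0,x)=u^1(x), & x\in(0,1).
\end{dcases}
\end{equation}
The system studied in \cite{JS} is the case $\rho=1$. The value $\e=0$ will stand for the homogenized system, whose coefficients are $\rho^0=\int_0^1\rho$ and $a^0=(\int_0^1a^{-1})^{-1}$. We set
\[
\ell=\int_0^1\sqrt{\rho/a}\rd y,\qquad \bar\ell=\sqrt{\rho^0/a^0}.
\]
By the Cauchy--Schwarz inequality $\ell\le\bar\ell$, with equality exactly when the impedance $\sqrt{\rho a}$ is constant.

Let $(\lambda_k^\e,\varphi_k^\e)_{k\ge1}$ be the Dirichlet eigenpairs of $-(a^\e\varphi')'=\lambda\rho^\e\varphi$ on $(0,1)$, normalized in $L^2(\rho^\e\rd x)$ and with positive flux at $x=0$. Write $\mu_k^\e=\sqrt{\lambda_k^\e}$ and $\beta_k^\e=-(a^\e\p_x\varphi_k^\e)(1)$. Thus $\mu_k^0=k\pi/\bar\ell$. Solutions are understood by transposition: $u=\sum u_k(t)\varphi_k^\e$, where
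\begin{equation}\label{ode}
u_k''+(\lambda_k^\e+A)u_k=\beta_k^\e\,bf .
\end{equation}
We identify the initial datum with its sequence of coefficients $d=(d_k)$, $d_k=(u_k^0,u_k^1)$. Complex values are allowed.

\begin{defn}
A function $f\in L^2(0,T)$ is a \emph{null control} for $d$ if $u_k(T)=u_k'(T)=0$ for \emph{every} $k\ge1$. The null control of minimal norm is denoted by $f^\e(d)$, and its norm by $K_\e(T,d)$. If there is no null control, $K_\e(T,d)=\infty$.
\end{defn}

The control $f^\e(d)$ is the one given by the Hilbert Uniqueness Method (HUM). It is linear in $d$, and real if $d$ is real. Let $\theta_1,\dots,\theta_n$ be the eigenvalues of $A$, repeated according to algebraic multiplicity. We use two hypotheses.
\begin{itemize}
\item[(H1)] The vectors $b,Ab,\dots,A^{n-1}b$ form a basis.
\item[(H2)] $\lambda_k^0+\theta_i\ne\lambda_l^0+\theta_j$ for all $k\neq l$ and all $i,j$.
\end{itemize}
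Write $v=\sum_{j=0}^{n-1}c_j(v)A^jb$ for $v\in\CC^n$, and let $X$ be the space of data with finite norm
\[
\|d\|_X^2=\sum_{k\ge1}|d_k|_k^2,\qquad |d_k|_k^2=\sum_{j=0}^{n-1}k^{2j}\big(|c_j(u_k^0)|^2+k^{-2}|c_j(u_k^1)|^2\big).
\]
We denote by $X_{[D/\e]}$ the subspace on which $d_k=0$ for $k>D/\e$.

\begin{rem}
Both hypotheses are necessary for the controllability of the homogenized system; compare \cite{AdT}. The matrix $A$ need not be symmetric or diagonalizable. For a single equation with $b=1$ the hypotheses are automatic, and for $\rho=1$ the space $X$ is then $L^2\times H^{-1}$. For $n\ge2$ the weights cannot be dropped, as every null controllable datum of the homogenized system lies in $X$ (see Section \ref{sec_hom}). For this reason we do not work in the energy space used in \cite{JS}.
\end{rem}

The results are expressed through the Lyapunov exponent of the medium. For $z\in\CC$, let $M(y,z)$ be the fundamental matrix, with $M(0,z)=I$, of
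\begin{equation}\label{cell}
Y_1'=z\,a(y)^{-1}Y_2,\qquad Y_2'=-z\rho(y)Y_1 .
\end{equation}
Let $\Delta(z)=\frac12\operatorname{tr}M(1,z)$, and let $\gamma(z)\ge0$ be the logarithm of the spectral radius of $M(1,z)$. On the real axis, $\gamma$ vanishes on the bands $\{|\Delta|\le1\}$ and is positive in the gaps. On the first band $[0,z_1]$, the function $\Delta$ decreases from $1$ to $-1$. For $0\le D<1$ we define $\delta_D\in[0,z_1)$ by $\Delta(\delta_D)=\cos\pi D$.

\begin{defn}
For $\tau\ge\ell$, let $V_\tau$ be the greatest subharmonic function on $\CC$ such that
\[
V_\tau(z)\le\tau|\im z|-\gamma(z),
\]
and let $W_\tau=-(V_\tau+\gamma)|_\R\ge0$. The \emph{critical times} and the \emph{dead time} are
\begin{equation}\label{defs}
T_D=2n\inf\{\tau\ge\ell: W_\tau=0\text{ on }[-\delta_D,\delta_D]\},\qquad
\sigma(T)=\frac n\pi\int_\R\frac{W_{T/2n}(\xi)}{\xi^2}\rd\xi .
\end{equation}
\end{defn}

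We will see that $T_D$ is finite, that $T_D\downarrow T_0$ as $D\downarrow 0$, and that $T-2\sigma(T)>2n\bar\ell$ for $T>T_0$.

\begin{theorem}[Controllability]\label{thm_control}
Assume (H1) and (H2), and let $0<D<1$.
\begin{itemize}
\item[(i)] If $T>T_D$, there is $C>0$ such that, for all small $\e$,
\[
K_\e(T,d)\le C\|d\|_X\qquad\text{for all }d\in X_{[D/\e]}.
\]
\item[(ii)] If $T<T_D$, there is $c>0$ such that, for all small $\e$, some $d\in X_{[D/\e]}$ of norm one has $K_\e(T,d)\ge e^{c/\e}$.
\item[(iii)] If $T>2n\ell$ and $d\ne0$ is a fixed, finitely supported sequence, then
\[
\lim_{\e\to0}\e\log K_\e(T,d)=nW_{T/2n}(0).
\]
This limit is positive if and only if $T<T_0$.
\end{itemize}
\end{theorem}

\begin{theorem}[Homogenization]\label{thm_hom}
Assume (H1) and (H2), let $0<D<1$ and $T>T_D$, and put $\sigma=\sigma(T)$. Let $d^\e\in X_{[D/\e]}$ converge to $d$ in $X$. Then
\[
f^\e(d^\e)\longrightarrow f_\sigma(d)\quad\text{strongly in }L^2(0,T).
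\]
Here $f_\sigma(d)$ has minimal norm among the null controls of the homogenized system, with datum $d$, that vanish outside $(\sigma,T-\sigma)$.
\end{theorem}

\begin{theorem}[Rigidity]\label{thm_rigid}
Assume (H1) and (H2). If $\rho a$ is constant, then $T_D=2n\bar\ell$ for all $D$, and $\sigma=0$. Otherwise $2n\ell<2n\bar\ell<T_0$, and there are $c,C>0$ such that
\[
cT^{-3}\le\sigma(T)\le CT^{-3}\qquad\text{for all }T>T_0 .
\]
In the latter case, for each $T>T_0$, the limit $f_\sigma(d)$ differs from the homogenized HUM control $f^0(d)$ for all $d$ outside a proper closed subspace of $X$.
\end{theorem}

Our last result explains why the data have to be prepared.

\begin{theorem}[Unprepared data]\label{thm_fixed}
Let $\rho=1$, and let $A$ and $b$ be arbitrary. Suppose that $-(a\psi')'=z_0^2\psi$ has a simple $1$-periodic eigenvalue $z_0^2>0$ whose eigenfunction satisfies $\int_0^1a\psi'\ne0$. Let $(u^0,u^1)\in (L^2(0,1))^n\times (H^{-1}(0,1))^n$ be independent of $\e$. If, for some $T$ and $p$, this datum has null controls of norm $O(\e^{-p})$ for all small $\e>0$, then $u^0=u^1=0$.
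\end{theorem}

\begin{rem}
The periodic eigenfunctions span a dense subspace of $H^1(\R/\mathbb Z)$. Hence the hypothesis of Theorem \ref{thm_fixed} holds whenever $a$ is not constant and all periodic eigenvalues are simple. An example is a cell made of two different layers whose travel times $t_1,t_2$ have irrational ratio, because $M(1,z)=I$ forces $\sin zt_1=\sin zt_2=0$.
\end{rem}

\begin{rem}
For $n=1$ and $\rho=1$, Theorem \ref{thm_hom} applies to the projections of any fixed $(u^0,u^1)\in L^2\times H^{-1}$ on the first $[D/\e]$ modes. Indeed, each coefficient converges, and the tails are uniformly small by the density of $H_0^1\times L^2$.
\end{rem}

\subsection{Discussion}
Uniform control of a low-frequency projection has also been obtained in higher dimensions, by Lin and Shen \cite{LS} and, in larger ranges of frequencies, by Geng, Wang and Wang \cite{GWW} and by Huang and Zhuge \cite{HZ}. As in \cite{Castro,JS}, the remaining modes are not brought to rest. To our knowledge, neither the critical time nor the limit of the exact controls was known, even for a single equation. The closed-loop system of \cite[Section 4]{JS}, modelled on \cite{PP}, has the form \eqref{sys} with $\rho a=1$. Theorem \ref{thm_rigid} shows that constant impedance is the only case of \eqref{sys} without dead time.

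The idea of filtering the data while controlling the full state comes from finite difference schemes. There, Micu \cite{Micu} and Lissy and Roven\c ta \cite{LR} obtained bounded exact controls in sufficiently large time from explicit biorthogonal families. These are the closest antecedents of Theorem \ref{thm_control}(i). Coupled waves with constant coefficients and one control are treated in \cite{AdT}.

The mechanism behind the dead time is the following. The Fourier transform of a null control vanishes at all eigenfrequencies absent from the data. Near the edge of a gap the group velocity tends to zero, and the local density of these frequencies exceeds $T/2\pi$, the average density of zeros available to a control of duration $T$. The excess is taken from the rest of the real line, and the obstacle problem tells how much is taken from each point. A loss of density at the origin is seen, in the limit, as a loss of time.

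Our tools are classical. Multipliers of exponential type are due to Beurling and Malliavin \cite{BM}, and their relation to extremal superharmonic majorants to Koosis \cite{Koosis}. We produce them by H\"ormander's $\bar\p$ estimate, as is done for instance in \cite{Cohen}. Similar obstacle problems govern discrete orthogonal polynomials \cite{Rakh}. We do not decide whether the cost is bounded at $T=T_D$, and the arguments are one-dimensional.

\subsection{Outline}
Section \ref{sec_spec} contains the spectral estimates and turns null controllability into an interpolation problem. Section \ref{sec_obs} studies the obstacle problem. Theorem \ref{thm_control} is proved in Section \ref{sec_unif}, Theorems \ref{thm_hom} and \ref{thm_rigid} in Section \ref{sec_hom}, and Theorem \ref{thm_fixed} in Section \ref{sec_fixed}.

\section{Spectral estimates and the moment problem}\label{sec_spec}

Constants are independent of $\e$ and $k$, and $O(\e^\infty)$ means $O(\e^p)$ for every $p$. We often omit the superscript $\e$. For a function or measure $h$ on $\R$, put
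\[
P[h](z)=\frac{|\im z|}{\pi}\int_\R\frac{h(\xi)}{|\xi-z|^2}\rd\xi .
\]
For subharmonic $U$, let $\mathfrak m_U$ be one half of its distributional Laplacian. Thus $\mathfrak m_{|\im z|}$ is Lebesgue measure on $\R$, and $\mathfrak m_{\log|F|}$ gives mass $\pi$ to each zero of an entire function $F$. If $h$ is bounded and continuous, one half of the Laplacian of $\tau|\im z|-P[h]$ is the distribution $\tau+\Lambda h$ on $\R$, where
\[
\Lambda h(\xi)=\frac1\pi\,{\rm p.v.}\!\int_\R\frac{h(\xi)-h(\eta)}{(\xi-\eta)^2}\rd\eta .
\]

We recall some facts from Floquet theory \cite{BES}. The function $\Delta$ is even and entire, and $\Delta(z)\in[-1,1]$ only for real $z$. On each band $\Delta$ is monotone from $\pm1$ to $\mp1$. We have $\Delta'\ne0$ in the interior of a band and at the edges of an open gap. The number of bands in $[0,\xi]$ is asymptotic to $\ell\xi/\pi$.

We call a compact interval \emph{regular} if it lies in $\{|\Delta|<1\}\cup\{0\}$. Near such an interval $\Delta=\cos\kappa$, where $\kappa$ is analytic, and real with $\kappa'>0$ on the axis. There $\gamma=|\im\kappa|$. Near the origin $\kappa(z)=\bar\ell z+O(z^3)$. The function $\kappa'=|\Delta'|/\sqrt{1-\Delta^2}$ is the reciprocal of the group velocity. We extend it by zero to the gaps.

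\begin{lemma}\label{lem_gamma}
We have $\|M(y,z)\|\le Ce^{\ell|\im z|}$ for $0\le y\le1$. The function $\gamma$ is subharmonic, with $\mathfrak m_\gamma=\kappa'\rd\xi$. Its restriction to $\R$ is bounded and uniformly H\"older continuous of exponent $1/2$, and
\begin{equation}\label{herglotz}
\gamma(z)=\ell|\im z|+P[\gamma](z),\qquad \bar\ell-\ell=\frac1\pi\int_\R\frac{\gamma(\xi)}{\xi^2}\rd\xi .
\end{equation}
Moreover $\int_S\kappa'\le C|S|^{1/2}$ for every Borel set $S\subset\R$ of diameter at most one.
\end{lemma}

\begin{proof}
Let $Z=\sqrt{\rho a}$ and $\mathcal E=Z|Y_1|^2+Z^{-1}|Y_2|^2$ for a solution of \eqref{cell}. The variation of $Y$ contributes at most $2\sqrt{\rho/a}\,|\im z|\rd y$ to ${\rm d}\log\mathcal E$, and that of $Z$ at most $|{\rm d}\log Z|$. This proves the first bound. By Cauchy's estimate, $\Delta$ and $\Delta'$ are bounded on $\R$.

Now $\gamma$ is the composition of $\Delta$ with the Green function of $\CC\setminus[-1,1]$, which is subharmonic and $1/2$-H\"older. This gives the stated regularity, and shows that $\gamma$ is harmonic off the bands. The formula for $\mathfrak m_\gamma$ holds on regular intervals. The band edges form a discrete set, and carry no mass because $\gamma$ is finite.

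By the Herglotz representation, $\gamma=\ell'|\im z|+P[\gamma]$ for some $\ell'\geq0$. Hence $\p_\eta\gamma(\xi+i\eta)=P[\kappa'](\xi+i\eta)$ for $\eta>0$. Each band has $\kappa'$-mass $\pi$, so letting $\eta\to\infty$ and counting bands gives $\ell'=\ell$. Dividing $\gamma(i\eta)$ by $\eta$ and letting $\eta\to0$ gives the second identity in \eqref{herglotz}.

Finally, $P[\kappa'](\xi+i)$ is bounded, so a unit interval meets a bounded number of bands. If $S$ lies in one band, then $\int_S\kappa'=\int_{\Delta(S)}(1-s^2)^{-1/2}\rd s\le C|\Delta(S)|^{1/2}\le C|S|^{1/2}$.
\end{proof}

In particular, we recover the known fact that there is an open gap if and only if $\rho a$ is not constant.

Let $Y(y,z)$ be the solution of \eqref{cell} with $Y(0,z)=(0,1)$. Define entire functions $s_\e$ and $E_\e$, and polynomials $\Pi_k^\e$, by
\[
s_\e(\omega^2)=\frac{Y_1(1/\e,\e\omega)}{\omega},\qquad
E_\e(\omega)=\prod_{j=1}^ns_\e(\omega^2-\theta_j),\qquad
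\Pi_k^\e(\omega)=\prod_{j=1}^n(\omega^2-\lambda_k^\e-\theta_j).
\]
The function $\omega^{-1}Y_1(x/\e,\e\omega)$ solves the eigenvalue equation with $\lambda=\omega^2$, and its flux is $Y_2(x/\e,\e\omega)$. So the zeros of $s_\e$ are the $\lambda_k^\e$, and they are simple. The zeros of $E_\e$ are those of all the $\Pi_k^\e$, with multiplicities added.

The coefficients $1/a^\e$ and $\rho^\e$ converge weakly-$*$. Hence $Y(x/\e,\e\omega)$ converges to its homogenized counterpart, uniformly for $x\in[0,1]$ and bounded $\omega$. Therefore $s_\e(\omega^2)\to s_0(\omega^2)=\sin(\bar\ell\omega)/(a^0\bar\ell\omega)$ and $E_\e\to E_0$ locally uniformly, and $\lambda_k^\e\to\lambda_k^0$, $\beta_k^\e\to\beta_k^0\neq0$ for each $k$.

\begin{lemma}\label{lem_spec}
Let $I$ be a regular interval and let $\e$ be small.
\begin{itemize}
\item[(a)] The numbers $\pm\mu_k$ lying in $I/\e$ are separated by a constant $c>0$. There are $(\pi\e)^{-1}\int_I\kappa'+O(1)$ of them.
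\item[(b)] Let $I=[-\delta,\delta]$ with $\delta<z_1$. If $\e\mu_k\in I$, then $\kappa(\e\mu_k)=\pi k\e+O(\e)$, $|\beta_k|\asymp\mu_k\asymp k$, and
\[
|s_\e(\omega^2)/(\omega^2-\lambda_k)|\asymp k^{-2}\qquad\text{for }|\omega-\mu_k|\le c.
\]
Also $|E_\e(\omega)|\le C_H(1+|\omega|)^{-n}$ for $\e\re\omega\in I$ and $|\im\omega|\le H$.
\item[(c)] If $\Pi$ is a monic polynomial of bounded degree that divides $E_\e$, then
\[
|E_\e(\omega)/\Pi(\omega)|\le\e^{-C}\exp\big(n\gamma(\e\omega)/\e+C\e|\im\omega|\big)\qquad\text{for all }\omega\in\CC.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Near $I$, the matrix $M(1,z)$ has an analytic eigenvector $v(z)$ for the eigenvalue $e^{i\kappa(z)}$, and $v,\bar v$ are independent for real $z$. This includes $z=0$, where $(M(1,z)-I)/z$ has the distinct eigenvalues $\pm i\bar\ell$. Put $w(y,z)=M(y,z)v(z)$ for $0\le y\le1$. For real $z$, the quantity $\im(\bar w_1w_2)$ is nonzero and independent of $y$, so $w_1$ does not vanish. With $[y]$ and $\{y\}$ the integer and fractional parts,
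\begin{equation}\label{floquet}
Y(y,z)=\frac{\im\big(\bar v_1e^{i[y]\kappa}w(\{y\},z)\big)}{\im(\bar v_1v_2)},\qquad z\in I.
\end{equation}
Thus $|Y|\asymp1$ on $[0,\infty)\times I$, and
\[
\omega s_\e(\omega^2)=R_\e(\e\omega)\sin\Phi_\e(\omega),\qquad \Phi_\e(\omega)=[1/\e]\kappa(\e\omega)+\vartheta_\e(\e\omega).
\]
Here $R_\e$, $1/R_\e$ and $\vartheta_\e$ are real on $I$, and are analytic and uniformly bounded in a fixed complex neighbourhood of $I$. Since $\Phi_\e'=\kappa'(\e\omega)+O(\e)$, we get (a).

In case (b) we have $\Phi_\e(0)=0$, so $\Phi_\e(\mu_k)=k\pi$. All the claims follow from the last display, except the one on $\beta_k$. At $\omega=\mu_k$, integration by parts gives $\int_0^1\rho^\e Y_1^2\rd x=\int_0^1Y_2^2/a^\e\rd x$, so both integrals are comparable to one. At $x=1$ we have $Y_1=0$ and hence $|Y_2|\asymp1$. Therefore $|\beta_k|\asymp\mu_k$.

For (c), the Cayley--Hamilton theorem gives $\|M(1,z)^N\|\le CN\|M(1,z)\|e^{N\gamma(z)}$. Hence
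\[
|s_\e(\omega^2)|\le C\e^{-1}\exp\big(\gamma(\e\omega)/\e+2\ell\e|\im\omega|\big).
\]
One of the square roots $\omega_j$ of $\omega^2-\theta_j$ satisfies $|\omega_j-\omega|\le C/(1+|\omega|)$. Then $|\gamma(\e\omega_j)-\gamma(\e\omega)|\le C\e$. For $|\e\omega|\ge c$ this follows from H\"older continuity, and for $|\e\omega|\le c$ from $\gamma=|\im\kappa|$. This proves (c) for $\Pi=1$. In general, apply the maximum principle on a circle about $\omega$, of radius at most $\e$, which stays at distance $c\e$ from the roots of $\Pi$. Inside this circle $\gamma(\e\,\cdot)/\e$ varies by $O(1)$.
\end{proof}

To a control $f$ we associate
\[
F(\omega)=\int_0^Tf(t)e^{-i\omega(t-T/2)}\rd t .
\]
By the Paley--Wiener theorem, these are exactly the entire functions of exponential type at most $T/2$ that are square integrable on $\R$.

\begin{lemma}\label{lem_moment}
Assume (H1) and let $\e\ge0$. Then $f$ is a null control for $d$ if and only if
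\begin{equation}\label{moment}
F\equiv e^{i\omega T/2}r_k\pmod{\Pi_k}\qquad\text{for all }k,
\end{equation}
where
\[
r_k(\omega)=-\frac1{\beta_k}\sum_{j=0}^{n-1}\big(c_j(u_k^1)+i\omega c_j(u_k^0)\big)(\omega^2-\lambda_k)^j .
\]
\end{lemma}

\begin{proof}
Let $\mathcal C(\lambda)=\int_0^Tf\cos(t\sqrt\lambda)\rd t$ and $\mathcal S(\lambda)=\int_0^Tf\sin(t\sqrt\lambda)/\sqrt\lambda\rd t$. Solving \eqref{ode} backwards from rest, we see that $f$ is a null control exactly when
\begin{equation}\label{moment2}
u_k^0=\beta_k\,\mathcal S(\lambda_k+A)b,\qquad u_k^1=-\beta_k\,\mathcal C(\lambda_k+A)b\qquad\text{for all }k.
\end{equation}
By (H1), an entire function $h$ satisfies $h(A)b=0$ if and only if the characteristic polynomial of $A$ divides $h$. Since $e^{-i\omega T/2}F(\omega)=\mathcal C(\omega^2)-i\omega\mathcal S(\omega^2)$ and $\Pi_k$ is even, the two conditions \eqref{moment2} are the odd and even parts of $e^{-i\omega T/2}F\equiv r_k$.
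\end{proof}

\section{The obstacle problem}\label{sec_obs}

Let $\tau\ge\ell$ and $\Gamma=\sup_\R\gamma$. We call a subharmonic function \emph{$\tau$-admissible} if it lies below the obstacle $\tau|\im z|-\gamma$. By \eqref{herglotz}, $(\tau-\ell)|\im z|-\Gamma$ is admissible. As the obstacle is continuous, the regularized supremum of all admissible functions is admissible. So $V_\tau$ exists, and it shares the symmetries of the obstacle. Comparing $V_\tau$ with its translates gives
\begin{equation}\label{holder}
|V_\tau(z)-V_\tau(z')|\le C_\tau\big(|z-z'|^{1/2}+|z-z'|\big).
\end{equation}
By Poisson modification, $V_\tau$ is harmonic off $\R$, where the obstacle is harmonic, and near the real points where $W_\tau>0$. The function $V_\tau+\gamma-\tau|\im z|$ is bounded. Consequently
\begin{equation}\label{U}
U_\tau:=V_\tau+\gamma=\tau|\im z|-P[W_\tau],\qquad V_\tau=(\tau-\ell)|\im z|-P[W_\tau+\gamma].
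\end{equation}
The obstacle is affine and nondecreasing in $\tau$, so $W_\tau(\xi)$ is convex and nonincreasing in $\tau$. For $\tau<\ell$ we put $U_\tau\equiv-\infty$. No admissible function exists in this case, since it would be bounded above by $(\tau-\ell)|\im z|$ and hence constant.

\begin{lemma}\label{lem_contact}
Let $0\le D<1$. Then $T_D<\infty$. If $T=2n\tau>T_D$, then $W_\tau$ vanishes in a neighbourhood of $[-\delta_D,\delta_D]$, and $V_\tau\ge c|\im z|$ in a complex neighbourhood of this interval, with $c>0$. Moreover
\begin{equation}\label{slope}
\lim_{z\to0}\frac{nU_\tau(z)}{|\im z|}=\frac T2-\sigma(T),\qquad
\lim_{z\to0}\frac{nV_\tau(z)}{|\im z|}=\frac T2-\sigma(T)-n\bar\ell>0 .
\end{equation}
\end{lemma}

\begin{proof}
Choose a smooth $h:\R\to[0,1]$ which vanishes near $[-\delta_D,\delta_D]$ and equals one outside a compact subset of $(-z_1,z_1)$. Since $\Lambda h$ is bounded, $\Psi=C_0|\im z|-P[h]$ is subharmonic for some $C_0$. As $\Gamma h\ge\gamma$ on $\R$, the function $\Gamma\Psi$ is $(\ell+\Gamma C_0)$-admissible. It vanishes on $[-\delta_D,\delta_D]$, so $T_D<\infty$.

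Suppose that $W_{\tau'}=0$ on $[-\delta_D,\delta_D]$, and let $\eta>0$. For small real $s$ we have $\gamma(\cdot-s)+\eta h\ge\gamma$ on $\R$, by uniform continuity. By \eqref{U}, the function $V_{\tau'}(\cdot-s)+\eta\Psi$ is then $(\tau'+\eta C_0)$-admissible. It vanishes on $s+[-\delta_D,\delta_D]$. Hence $W_\tau=0$ near $[-\delta_D,\delta_D]$ whenever $2n\tau>T_D$.

For such $\tau$, the quotient
\[
\frac{V_\tau(z)}{|\im z|}=\tau-\ell-\frac1\pi\int_\R\frac{(W_\tau+\gamma)(\xi)}{|\xi-z|^2}\rd\xi
\]
is continuous near $[-\delta_D,\delta_D]$. It is nonnegative on this interval, by the mean value inequality. It is also strictly increasing in $\tau$, and therefore positive there. Setting $z=0$ and using \eqref{herglotz} gives \eqref{slope}.
\end{proof}

It follows that $T_D\downarrow T_0$ as $D\downarrow0$. Also, $\sigma$ is finite, convex and nonincreasing on $(T_0,\infty)$, and hence continuous there.

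\begin{prop}\label{prop_sigma}
If $\rho a$ is not constant, then $\sigma(T)\asymp T^{-3}$ for $T>T_0$, and $T_0>2n\bar\ell$.
\end{prop}

\begin{proof}
Since $\sigma$ is nonincreasing and $\sigma(T)<T/2$, it is enough to prove the first claim for large $\tau=T/2n$.

\emph{Lower bound.} Let $\xi_*$ be an edge of an open gap. On one side of it, $\kappa'\ge c|\xi-\xi_*|^{-1/2}$. Let $\chi\ge0$ be a fixed test function equal to one near $0$, and put $\chi_s=\chi((\cdot-\xi_*)/s)$. The measure $\mathfrak m_{V_\tau}=\tau+\Lambda W_\tau-\kappa'$ is nonnegative, so
\[
c\sqrt s-C\tau s\le\int\chi_s(\kappa'-\tau)\le\int W_\tau\,\Lambda\chi_s\le\frac Cs\int_{\operatorname{supp}\chi_s}W_\tau .
\]
In the last step we used that $\Lambda\chi_s\le0$ off the support of $\chi_s$. The choice $s=c_1\tau^{-2}$, with $c_1$ small, gives $\sigma\ge c\tau^{-3}$.

\emph{Upper bound.} Mollify $\gamma|_\R$ at scale $s$ and add $C\sqrt s$. This gives a function $h$ with $\gamma\le h\le\gamma+C\sqrt s$ and $|\Lambda h|\le Cs^{-1/2}$. For a suitable $s\asymp\tau^{-2}$, the function $(\tau-\ell)|\im z|-P[h]$ is admissible. Hence $W_\tau\le C/\tau$.

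Let $O=\{W_\tau>0\}$ and $\mathfrak m=\mathfrak m_{U_\tau}$, so that $\p_\eta U_\tau(\xi+i\eta)=P[\mathfrak m](\xi+i\eta)$ for $\eta>0$. On $O$ we have $\mathfrak m=\kappa'\rd\xi$. If $\xi\notin O$, then $U_\tau(\xi+i\eta)-U_\tau(\xi)\le\tau\eta$, and so $\liminf_{\eta\downarrow0}P[\mathfrak m](\xi+i\eta)\le\tau$. The Poisson integral of a positive measure tends to its density almost everywhere, and to infinity almost everywhere for its singular part. Thus $\mathfrak m\le\tau\rd\xi$ on $\R\setminus O$.

Let $\nu$ be the probability measure ${\rm d}\xi/(\pi(1+\xi^2))$. Differentiating \eqref{U} at $z=i$ gives
\[
\tau-\int W_\tau\rd\nu\le P[\mathfrak m](i)\le\int_O\kappa'\rd\nu+\tau\big(1-\nu(O)\big).
\]
By the last assertion of Lemma \ref{lem_gamma} and the Cauchy--Schwarz inequality, $\int_O\kappa'\rd\nu\le C\nu(O)^{1/2}$. So $\tau\nu(O)\le C\nu(O)^{1/2}+C\tau^{-1}\nu(O)$, which yields $\nu(O)\le C\tau^{-2}$. For large $\tau$, the function $W_\tau$ vanishes on a fixed neighbourhood of the origin. Therefore $\sigma\le C\int W_\tau\rd\nu\le C\tau^{-3}$.

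Finally, let $T\downarrow T_0$ in \eqref{slope}. We obtain $T_0\ge2n\bar\ell+2\sigma(T_0+1)>2n\bar\ell$.
\end{proof}

The next lemma connects the obstacle problem with the controls.

\begin{lemma}\label{lem_growth}
Assume (H1), and fix $T=2n\tau$ and $J\in\mathbb N$. Let $f_\e$ be null controls, with $\|f_\e\|_{L^2}\le C$, for data having at most $J$ nonzero entries $d_k$. Then, as $\e\to0$,
\[
\frac\e n\log|F_\e(z/\e)|\le U_\tau(z)+o(1)
\]
locally uniformly in $z\in\CC$. For $\tau<\ell$ this means locally uniform convergence to $-\infty$.
\end{lemma}

\begin{proof}
The left side $U^\e$ is subharmonic and at most $\tau|\im z|+C\e$. By the compactness theorem for subharmonic functions \cite[Theorem 4.1.9]{H1}, every sequence $\e\to0$ has a subsequence along which one of two things happens. Either $U^\e\to-\infty$ locally uniformly, or $U^\e$ converges in $L^1_{\rm loc}$ to a subharmonic $U\le\tau|\im z|$. In the second case the same theorem gives $\limsup\sup_K(U^\e-g)\le\sup_K(U-g)$ for every compact $K$ and continuous $g$. It thus suffices to show that $U-\gamma$ is admissible, for then $\tau\geq\ell$ and $U\le U_\tau$.

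Let $I$ be a regular interval with $0\notin I$. If $\pm\mu_k\in I/\e$, then $\Pi_k$ has $n$ roots within $O(\e)$ of $\pm\mu_k$. By Lemma \ref{lem_spec}(a) these clusters are disjoint. By \eqref{moment}, all but at most $J$ of them consist of zeros of $F_\e$, with multiplicity. Each zero gives mass $\pi\e/n$ to $\mathfrak m_{U^\e}$, so $\mathfrak m_U(I)\ge\int_I\kappa'$. Hence $\mathfrak m_U\ge\mathfrak m_\gamma$, and $U-\gamma$ is subharmonic.
\end{proof}

\section{Uniform bounds for the exact controls}\label{sec_unif}

We now construct controls. Fix $\tau'$ with $\ell<\tau'<T/2n$, and an integer $q\ge1$. For $\xi_0\in(-z_1,z_1)$, put
\[
\phi(\omega)=\frac n\e V_{\tau'}(\e\omega),\qquad
B(\omega)=\Big(\frac{\sin(\e\omega-\xi_0)}{\e\omega-\xi_0}\Big)^{q+2}.
\]
In the next two lemmas $\e$ is small, $\Pi$ is any monic polynomial of bounded degree dividing $E_\e$, and the estimates are uniform in $\xi_0$.

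\begin{lemma}\label{lem_dbar}
Let $g\in C_c^\infty(\CC)$ be supported in $\{|\omega|\le C/\e\}$. There is a smooth $v$ with $\bar\p v=g$ and
\[
|E_\e Bv/\Pi|(\omega)\le\e^{-C}\sup\big(|g|e^{-\phi}\big)\,(1+|\omega|)^{-q}e^{T|\im\omega|/2}.
\]
\end{lemma}

\begin{proof}
Since $\phi$ is subharmonic, H\"ormander's theorem \cite[Theorem 4.4.2]{H2} provides a solution with
\[
\int_\CC|v|^2e^{-2\phi}(1+|\omega|^2)^{-2}\le\int_\CC|g|^2e^{-2\phi}.
\]
On the disc $\mathbb D$ of radius $\e$ about $\omega$, the weight $\phi$ varies by $O(1)$, by \eqref{holder}. The Cauchy--Pompeiu formula gives $|v(\omega)|\le C\e^{-1}\|v\|_{L^2(\mathbb D)}+C\e\sup_{\mathbb D}|g|$. Hence
\[
|v(\omega)|\le C\e^{-2}\sup(|g|e^{-\phi})\,(1+|\omega|)^2e^{\phi(\omega)}.
\]
We also have $|B|\le C\e^{-q-2}(1+|\omega|)^{-q-2}e^{(q+2)\e|\im\omega|}$ and $\phi+n\gamma(\e\omega)/\e\le n\tau'|\im\omega|$. As $n\tau'+C\e\le T/2$, Lemma \ref{lem_spec}(c) completes the proof.
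\end{proof}

\begin{lemma}\label{lem_mult}
Fix $\alpha,r>0$, and suppose that $nV_{\tau'}(z)\ge\alpha|\im z|$ for $|z-\xi_0|\le2r$. Let $m$ be the Fourier transform of a function in $C_c^\infty(-\alpha,\alpha)$. Let $\chi\in C_c^\infty(\{|z|<2r\})$ equal one for $|z|\le r$. There is an entire function $N$ such that
\[
\frac{E_\e N}{\Pi}=\frac{E_\e B}{\Pi}\,\chi(\e\omega-\xi_0)\,m(\omega-\xi_0/\e)+O(\e^\infty)(1+|\omega|)^{-q}e^{T|\im\omega|/2}.
\]
\end{lemma}

\begin{proof}
Let $h=\chi(\e\omega-\xi_0)m(\omega-\xi_0/\e)$ and $g=\bar\p h$. On the support of $g$ we have $|\omega-\xi_0/\e|\ge r/\e$ and $\phi\ge\alpha|\im\omega|$. Since $|m(\zeta)|\le C_p(1+|\zeta|)^{-p}e^{\alpha|\im\zeta|}$ for every $p$, it follows that $|g|e^{-\phi}=O(\e^\infty)$. Take $N=B(h-v)$, with $v$ from Lemma \ref{lem_dbar}.
\end{proof}

We record a special case. Fix $J$, and let $Q_\e=\Pi_1^\e\cdots\Pi_J^\e$. Apply Lemma \ref{lem_mult} with $\xi_0=0$ and $2r<z_1$. By Lemma \ref{lem_spec}(b) and the maximum principle, $G_\e=E_\e N/Q_\e$ satisfies
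\begin{equation}\label{G}
|G_\e|\le C(1+|\omega|)^{-q}\text{ on }\R,\qquad G_\e\to G_0:=E_0m/Q_0\text{ locally uniformly in }\CC .
\end{equation}
Moreover $G_\e$ has type at most $T/2$, and it is divisible by $\Pi_k^\e$ for each $k>J$.

\begin{proof}[Proof of Theorem \ref{thm_control}]
(i) Choose $\tau'$ with $T_D<2n\tau'<T$. By Lemma \ref{lem_contact} there are $\alpha,r>0$, with $\delta_D+4r<z_1$, such that the hypothesis of Lemma \ref{lem_mult} holds for all $|\xi_0|\le\delta_D+r$. By Lemma \ref{lem_spec}(b), this includes $\xi_0=\pm\e\mu_k$ for all $k\le D/\e$. We split the datum at a large index $J$, independent of $\e$.

\emph{The modes $J<k\le D/\e$.} Factor $\Pi_k=\Pi_k^+\Pi_k^-$, where $\Pi_k^\pm$ is monic with roots
\[
\pm\omega_{k,j}=\pm\sqrt{\lambda_k+\theta_j}=\pm\mu_k+O(1/k).
\]
Fix $m$ as in Lemma \ref{lem_mult} with $m(0)=1$. Take $q=n+1$ and $\xi_0=\e\mu_k$, and put $G_k=\mu_k^nE_\e N/\Pi_k^+$. Note that $\mu_k\le(1+|\omega|)(1+|\omega-\mu_k|)$ and $\mu_k\le C/\e$. Hence Lemma \ref{lem_spec}(b), the maximum principle and the rapid decay of $m$ give
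\begin{equation}\label{Gk}
|G_k(\omega)|\le C(1+|\omega-\mu_k|)^{-n-1}\qquad\text{for }|\im\omega|\le1 .
\end{equation}
The quotient $E_\e/\Pi_k^+$ is the product of the $n$ factors
\[
\frac{s_\e(\omega^2-\theta_j)}{\omega^2-\theta_j-\lambda_k}\,(\omega+\omega_{k,j}).
\]
At $\omega=\mu_k$ each has modulus comparable to $1/k$, if $J$ is large. So $|G_k(\mu_k)|\ge c$. By \eqref{Gk}, $|G_k|\ge c/2$ on a disc of fixed radius $c_1\leq 1$ about $\mu_k$. Increasing $J$, we may assume that $|\omega_{k,j}-\mu_k|\le c_1/2$.

On this disc $|r_k|\le C|d_k|_k$, because $|\beta_k|\asymp k$ and $|\omega^2-\lambda_k|\le Ck$. Let $R_k$ be the polynomial of degree less than $n$ which is congruent to $e^{i\omega T/2}r_k/G_k$ modulo $\Pi_k^+$. By Hermite's contour formula, its coefficients in powers of $\omega-\mu_k$ are $O(|d_k|_k)$. Thus $F_k^+=R_kG_k$ has type at most $T/2$, and
\[
F_k^+\equiv e^{i\omega T/2}r_k\pmod{\Pi_k^+},\qquad |F_k^+(\omega)|\le C|d_k|_k(1+|\omega-\mu_k|)^{-2}\text{ on }\R .
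\]
It is divisible by $\Pi_k^-$ and by each $\Pi_l$ with $l\ne k$. Define $F_k^-$ in the same way at $-\mu_k$. The sum of all the $F_k^\pm$ satisfies \eqref{moment} for this part of the datum. Since the $\mu_k$ are separated, the Cauchy--Schwarz inequality bounds its $L^2(\R)$ norm by $C\|d\|_X$.

\emph{The modes $k\le J$.} Use \eqref{G} with $q=2nJ+1$ and with an $m$ that does not vanish at the roots of $Q_0$. By (H2), the polynomials $\Pi_k^0$ are pairwise coprime, so $G_0$ does not vanish at these roots either. Surround the distinct roots by small disjoint closed discs on which $G_0\neq0$. On the discs around the roots of $\Pi_k^0$, define $H_\e=e^{i\omega T/2}r_k$.

For small $\e$, the roots of $Q_\e$ are close to the centres of the discs. By Hermite's formula, the polynomial $R$ of degree less than $2nJ$ congruent to $H_\e/G_\e$ modulo $Q_\e$ has coefficients $O(\|d\|_X)$. Then $RG_\e$ satisfies \eqref{moment} for the first $J$ modes of the datum, and its norm is at most $C\|d\|_X$. This proves (i).

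(ii) Let $\tau=T/2n$. By \eqref{defs}, continuity and symmetry, $U_\tau(\xi_0)<0$ for some $\xi_0\in(0,\delta_D)$. Choose $k=k(\e)\le D/\e$ with $\e\mu_k\to\xi_0$, and take the datum $(b\varphi_k^\e,0)$, which has norm one. For any null control $f_\e$, \eqref{moment} gives $|F_\e(\omega_{k,1})|\ge c$. Lemma \ref{lem_growth}, applied to $f_\e/\|f_\e\|_{L^2}$, shows that $\|f_\e\|_{L^2}\ge e^{c/\e}$.

(iii) Let $d$ be supported in $k\le J$. For some $k$, the polynomial $r_k$ converges to a nonzero polynomial of degree less than $2n$. By \eqref{moment}, the supremum of $|F_\e|$ on a fixed large disc is then bounded below, for every null control. As in (ii), we obtain $\liminf\e\log K_\e\ge-nU_\tau(0)=nW_\tau(0)$.

For the opposite bound, let $\ell<\tau'<\tau$, $\xi_0=0$ and $q=1$. Take discs as above, on which $E_0/Q_0\neq0$, and define $H_\e$ as before. Let $\chi_0$ be a fixed cutoff supported in the discs and equal to one near their centres. Put $h=\chi_0H_\e Q_\e/(E_\e B)$, and solve $\bar\p v=(\bar\p h)/Q_\e$ by Lemma \ref{lem_dbar}. The function
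\[
F=\frac{E_\e B}{Q_\e}(h-Q_\e v)=\chi_0H_\e-E_\e Bv
\]
is entire and satisfies \eqref{moment}. By \eqref{holder}, $\phi=(-nW_{\tau'}(0)+o(1))/\e$ on the discs. Therefore $\limsup\e\log K_\e\le nW_{\tau'}(0)$. The convex function $\tau\mapsto W_\tau(0)$ is continuous for $\tau>\ell$, so we may let $\tau'\uparrow\tau$. This continuity and \eqref{defs} also give the last assertion.
\end{proof}

\section{The limit of the controls}\label{sec_hom}

\begin{proof}[Proof of Theorem \ref{thm_hom}]
Let $\tau=T/2n$. We first treat a fixed sequence $d^\e=d$ supported in $k\le J$. By Theorem \ref{thm_control}(i), the controls $f_\e=f^\e(d)$ are bounded in $L^2(0,T)$.

\medskip
\noindent\textbf{Claim I.} Every weak limit $f$ of $f_\e$ is a null control of the homogenized system, and vanishes outside $(\sigma,T-\sigma)$.

\smallskip
\noindent\emph{Proof of the claim.} The first statement follows by passing to the limit in \eqref{moment2}. For the second, let $\eta>0$ and $\alpha=T/2-\sigma+\eta$. By \eqref{slope}, there is $r>0$ with $nU_\tau\le\alpha|\im z|$ for $|z|\le r$. Let $C_1$ bound all the $|F_\e|$ on $\R$. On the half-disc $\{|z|\le r,\ \im z\ge0\}$, consider the subharmonic function
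\[
\e\log\big(|F_\e(z/\e)|/C_1\big)-\alpha\im z .
\]
It is nonpositive on the diameter. By Lemma \ref{lem_growth}, it is at most $o(1)$ on the arc. The harmonic measure of the arc at a point with $|z|\le r/2$ is at most $C\im z/r$. So the function is at most $o(1)\im z$ at these points. The lower half-disc is treated in the same way. Setting $z=\e\omega$, we get
\[
|F_\e(\omega)|\le C_1e^{(\alpha+o(1))|\im\omega|}\qquad\text{for }|\omega|\le r/(2\e) .
\]
Along the subsequence, $F_\e\to F$ pointwise. Hence $|F|\le C_1e^{\alpha|\im\omega|}$ on $\CC$. Since $\eta$ is arbitrary, the Paley--Wiener theorem proves the claim.

\medskip
\noindent\textbf{Claim II.} If $f$ is a homogenized null control for $d$ which vanishes outside $(\sigma,T-\sigma)$, then $\limsup K_\e(T,d)\le\|f\|_{L^2}$.

\smallskip
\noindent\emph{Proof of the claim.} By \eqref{moment} and (H2), the function $m_0=FQ_0/E_0$ is entire. Put $p=n+2nJ$ and $\alpha_0=T/2-\sigma-n\bar\ell$, which is positive by \eqref{slope}. The formula for $s_0$ shows that
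\[
|E_0/Q_0|\le C(1+|\omega|)^{-p}e^{n\bar\ell|\im\omega|}.
\]
The reverse inequality holds, with another constant, for $|\im\omega|\ge H$ and on the lines $\bar\ell\re\omega=(j+\frac12)\pi$, when $H$ and $|j|$ are large. By the maximum principle, $|m_0|\le C(1+|\omega|)^pe^{\alpha_0|\im\omega|}$ on $\CC$. Also, $(1+|\omega|)^{-p}m_0$ is square integrable on $\im\omega=H$. Thus $m_0$ is the Fourier transform of an element of $H^{-p}(\R)$ supported in $[-\alpha_0,\alpha_0]$.

By dilation and mollification, this element is a limit in $H^{-p}(\R)$ of functions in $C_c^\infty(-\alpha_0,\alpha_0)$. Given $\eta>0$, we can therefore find $\alpha<\alpha_0$ and the transform $m$ of a function in $C_c^\infty(-\alpha,\alpha)$ such that $E_0m/Q_0$ corresponds to a function $g$ with $\|g-f\|_{L^2}\le\eta$.

By \eqref{slope} and the continuity of $\sigma$, there is $\tau'<\tau$ with $nV_{\tau'}\ge\alpha|\im z|$ near the origin. So \eqref{G} applies to this $m$. By dominated convergence, the functions $G_\e$ correspond to controls $g_\e$ that converge to $g$ in $L^2(0,T)$. Each $g_\e$ is a null control for a datum $\tilde d^\e$ supported in $k\le J$, given by \eqref{moment2}. That formula also shows that $\limsup\|\tilde d^\e-d\|_X\le C_J\eta$. By Theorem \ref{thm_control}(i),
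\[
\limsup_{\e\to0} K_\e(T,d)\le\limsup_{\e\to0}\big(\|g_\e\|_{L^2}+C\|d-\tilde d^\e\|_X\big)\le\|f\|_{L^2}+(1+CC_J)\eta .
\]
This proves the claim.

\medskip
By Claim I, $f_\sigma(d)$ exists. By Claim II, any weak limit $f$ satisfies
\[
\|f\|_{L^2}\le\limsup\|f_\e\|_{L^2}\le\|f_\sigma(d)\|_{L^2}.
\]
The minimizer is unique, so $f=f_\sigma(d)$, and the convergence is strong.

The linear map $f_\sigma$ is thus bounded on finitely supported sequences, and it extends continuously to $X$. The extension still satisfies \eqref{moment2} with $\e=0$. Its values are supported in $[\sigma,T-\sigma]$, and are orthogonal to the null controls of the zero datum supported there. So it gives the minimal control for every $d\in X$. Finally, let $d^\e\to d$ as in the statement, and let $d^{(J)}$ be the truncation of $d$. For small $\e$,
\[
\|f^\e(d^\e)-f_\sigma(d)\|_{L^2}\le C\|d^\e-d^{(J)}\|_X+\|f^\e(d^{(J)})-f_\sigma(d^{(J)})\|_{L^2}+C\|d^{(J)}-d\|_X .
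\]
Let $\e\to0$ and then $J\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_rigid}]
If $\rho a$ is constant, then $\gamma=\ell|\im z|$ by \eqref{herglotz}. Hence $V_\tau=(\tau-\ell)|\im z|$ and $W_\tau=0$ for all $\tau\ge\ell=\bar\ell$. Otherwise Proposition \ref{prop_sigma} applies. It remains to find one $d\in X$ with $f_\sigma(d)\ne f^0(d)$, since both maps are bounded and linear.

Let $\e=0$. We first check that the datum defined by \eqref{moment2} belongs to $X$ for every $f\in L^2(0,T)$. Let $\alpha_k$ be the supremum of $|F|$ on the unit discs about $\pm\mu_k^0$. The mean value inequality gives $\sum\alpha_k^2\le C\|f\|_{L^2}^2$. For large $k$, the functions $\mathcal C$ and $k\mathcal S$ are $O(\alpha_k)$ on $|\lambda-\lambda_k^0|\le\mu_k^0$. Expand them in Taylor series at $\lambda_k^0$ and insert the series in \eqref{moment2}. For $j<n$ this gives $|c_j(u_k^0)|\le Ck^{-j}\alpha_k$ and $|c_j(u_k^1)|\le Ck^{1-j}\alpha_k$. So $d\in X$.

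Now let $f(t)$ be the complex conjugate of $\cos(t\sqrt{\lambda_1^0+\theta_1})$, and let $d$ be its datum. Every null control of the zero datum has $\mathcal C(\lambda_1^0+\theta_1)=0$, and is therefore orthogonal to $f$. Hence $f=f^0(d)$. This function does not vanish identically on $(0,\sigma)$, so it differs from $f_\sigma(d)$.
\end{proof}

\section{Initial data that do not depend on \texorpdfstring{$\e$}{epsilon}}\label{sec_fixed}

In this section $\rho=1$. We test the controlled solution against waves that are too slow to reach $x=1$. Extend $u^1$ to a bounded functional on $(H^1(0,1))^n$, and put
\[
\mathcal I(w)=\langle u^1,w(0)\rangle-\langle u^0,\p_tw(0)\rangle .
\]

\begin{lemma}\label{lem_dual}
Suppose that $(u^0,u^1)$ has null controls of norm $O(\e^{-p})$. Let $w=w^\e$ be smooth in $t\in[0,T]$ with values in $(H^1(0,1))^n$, and solve
\begin{equation}\label{adj}
\p_{tt}w-\p_x(a^\e\p_xw)+A^{\rm tr}w=0 .
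\end{equation}
If $w(t,0)$, $w(t,1)$, their time derivatives, and $(a^\e\p_xw)(t,1)$ are $O(\e^\infty)$, then $\mathcal I(w)=O(\e^\infty)$.
\end{lemma}

\begin{proof}
If $w$ vanishes at both ends, \eqref{ode} gives $\mathcal I(w)=\int_0^Tf\,b\cdot(a^\e\p_xw)(t,1)\rd t$ for every null control $f$, and the result follows. In general, subtract from $w$ the solution of $\p_x(a^\e\p_xh)=0$ with the same boundary values. This creates a source which is $O(\e^\infty)$ in $L^2$, together with its time derivative. Then subtract the Dirichlet solution $v$ with this source and zero initial data. The energy estimates for $v$ and $\p_tv$, and the equation, show that $a^\e\p_xv=O(\e^\infty)$ in $H^1(0,1)$. So the two corrections change $\mathcal I(w)$ and the flux at $x=1$ by $O(\e^\infty)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_fixed}]
For $z$ near $z_0>0$, put $\Omega_\e(z)=\e^{-1}(z^2+\e^2A^{\rm tr})^{1/2}=z/\e+O(\e)$. Fix a vector $v\in\R^n$.

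\emph{Step 1: the data are constant.} Since $z_0^2$ is simple, it continues to an analytic family of periodic eigenpairs
\[
-(\p_y+i\varkappa)\,a\,(\p_y+i\varkappa)\psi(y,\varkappa)=z(\varkappa)^2\psi(y,\varkappa),\qquad \psi(\cdot,0)=\psi,
\]
for small $\varkappa$, with eigenfunctions in $W^{1,\infty}$. Complex conjugation shows that $z(\varkappa)$ is even. Integrating the equation over a period gives
\begin{equation}\label{mean}
\int_0^1\psi(y,\varkappa)\rd y=-i\varkappa c_*+O(\varkappa^2),\qquad c_*=z_0^{-2}\int_0^1a\psi'\ne0 .
\end{equation}
Let $h\in C_c^\infty(0,1)$, and let $\chi$ be a cutoff with small support, equal to one near $0$. Then
\[
w(t,x)=\frac1{2\pi}\int_\R\hat h(\eta)\chi(\e\eta)e^{i\eta x}\psi(x/\e,\e\eta)\,e^{it\Omega_\e(z(\e\eta))}v\rd\eta
\]
solves \eqref{adj}. As $z'(0)=0$, we have $\Omega_\e(z(\e\eta))-z_0/\e=O(\e(1+\eta^2))$. After factoring out $e^{iz_0t/\e}$ and freezing $y=x/\e$, we may therefore apply Taylor's formula in $\e$, with remainders that grow polynomially in $\eta$. Up to any prescribed power of $\e$, the function $e^{-iz_0t/\e}w$ is a finite sum of terms
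\[
\e^jt^lh^{(k)}(x)\,g(x/\e),
\]
with $g$ periodic and Lipschitz. The expansion holds in $H^1(0,1)$, also for the time derivatives, and the flux expands in the same way, uniformly in $x$. All its terms vanish near $x=0$ and $x=1$. Lemma \ref{lem_dual} gives $\mathcal I(w)=O(\e^\infty)$.

We remove the oscillations by averaging in $N=1/\e$. Take $\zeta\in C_c^\infty(1,2)$ with integral one. If $g$ has mean zero and $j\in\mathbb Z$, repeated integration by parts in $N$ shows that, as $R\to\infty$,
\[
\frac1R\int\zeta(N/R)N^{j}h^{(k)}(x)g(Nx)\rd N=O(R^{-\infty})\quad\text{in }H_0^1(0,1),
\]
because $x$ is bounded below on the support of $h$. After averaging, we may thus replace each $g$ by its mean. By \eqref{mean}, this replaces $w(0)$ by $-\e c_*h'v+O(\e^2)$, and $\p_tw(0)$ by $-iz_0c_*h'v+O(\e)$. Averaging $\mathcal I(w)$ gives $\langle u^0,h'v\rangle=0$. Since $h$ and $v$ are arbitrary, $u^0$ is constant.

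It follows that $\langle u^0,\p_tw(0)\rangle=O(\e^\infty)$. Indeed, $\int h^{(k)}g(x/\e)\rd x=\int h^{(k)}\int_0^1g+O(\e^\infty)$. The first factor vanishes for $k\ge1$. For $k=0$ the profile $g$ is a multiple of $\psi$, which has mean zero. Averaging $\e^{-1}\mathcal I(w)$ now gives $\langle u^1,h'v\rangle=0$, so $u^1$ is constant as well.

\emph{Step 2: the constants vanish.} The point $z_0$ is the edge of an open gap. So there is a regular interval $I$ near $z_0$ on which $\kappa'>2T$. Take $\zeta\ge0$ in $C_c^\infty(I)$ with integral one, and put
\[
w(t,x)=\int\zeta(z)Y_1(x/\e,z)\,e^{it\Omega_\e(z)}v\rd z .
\]
This function solves \eqref{adj} and vanishes at $x=0$. At $x=1$, formula \eqref{floquet} produces the phases $tz/\e\pm[1/\e]\kappa(z)$, whose derivatives have modulus at least $c/\e$ for $0\le t\le T$. Integration by parts in $z$ shows that Lemma \ref{lem_dual} applies.

By \eqref{cell}, $\int_0^1Y_1(x/\e,z)\rd x=\e z^{-1}(1-Y_2(1/\e,z))$. The term containing $Y_2$ contributes $O(\e^\infty)$, for the same reason. Therefore
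\[
O(\e^\infty)=\mathcal I(w)=\e\,(u^1\cdot v)\int\frac{\zeta(z)}z\rd z-i\,u^0\cdot v+O(\e^2|u^0|)+O(\e^\infty).
\]
Letting $\e\to0$ gives $u^0=0$, and then $u^1=0$.
\end{proof}

\end{document}
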